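# The Limiting Teaching Dimension of Optimally Regularized Kernel Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularization can make a kernel learner easier to teach. The known bounds penalize the RKHS norm, and for non-linear kernels they still grow with the input dimension or with the accuracy 1/ε. This paper asks how far they can be improved by choosing another convex regularizer, fixed before the target and the accuracy. For the square loss with real labels, we construct a norm under which **two examples** teach any target of a Gaussian or polynomial kernel learner to any accuracy. We also prove lower bounds against every continuous convex regularizer, with accuracy measured in the RKHS norm. One example does not suffice for Gaussian kernels, or for homogeneous polynomial kernels of degree p ≥ 2 in dimension d ≥ 2. No fixed number suffices for exponential and Laplacian kernels. If the examples must stay bounded as ε → 0, the optimum for the square loss becomes infinite for Gaussian kernels, and exactly p for homogeneous polynomial kernels with d ≥ p.

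## 1. Introduction

In machine teaching, a teacher knows a target hypothesis and the learner's algorithm, and designs a training set on which the algorithm returns the target. The size of the smallest such set is the teaching dimension (TD) (Goldman & Kearns, 1995). It depends on the learner's bias as well as on the hypothesis space. For a learner based on empirical risk minimization (ERM), the regularizer expresses this bias.

**Related Work.** Liu et al. (2016) determine the TD of linear ERM learners from their optimality conditions. Kumar et al. (2021) treat unregularized kernel perceptrons and introduce the ε-approximate TD (ε-TD), which they bound by $d^{O(\log^2(1/\epsilon))}$ for Gaussian kernels. The closest work is Qian et al. (2022), who add a penalty $\Omega(\|\theta\|_H^2)$ on the norm of the reproducing kernel Hilbert space (RKHS). For polynomial kernels, they express the TD as the number $\mathcal G^*(d,p)$ of kernel functions needed to represent a target. For Gaussian, exponential and Laplacian kernels, they obtain ε-TD $=O(1/\epsilon^2)$. In dataset distillation, Maalouf et al. (2023) bound the size of a synthetic training set by the effective degrees of freedom, up to a logarithmic factor. Chen et al. (2024) reach one example per class for surjective feature maps, which the non-linear kernels above do not have.

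Two earlier ideas inform our construction. Preference-based teaching (Gao et al., 2017) chooses the bias of a version space learner so as to minimize the TD. Maiorov & Pinkus (1999) build a countable dense family into one activation function, so that a network of fixed size attains every accuracy (see also Yarotsky, 2021). We build such a family into a norm, where the difficulty is to keep convexity and a unique minimizer.

**Problem & Motivation.** Qian et al. (2022) show that regularization helps, but all their regularizers are functions of the same norm. This leaves open how much of the remaining cost is due to the kernel and how much to that norm. An unrestricted learner could read a target from the digits of one label, so we ask the question for convex ERM learners. We also require a single regularizer to serve all targets and all accuracies. We call the number of examples needed in this setting the *limiting teaching dimension* (LTD).

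**Our Contribution.** This paper addresses the question: ***how much can convex regularization reduce the teaching complexity of kernel learners?*** Table 1 summarizes the answer.

- For the square loss, we construct a norm under which two examples suffice for Gaussian and polynomial kernels, whatever the dimension, degree and accuracy. In particular, the $O(1/\epsilon^2)$ bound for Gaussian kernels becomes 2.
- We prove lower bounds on the LTD for all continuous convex regularizers and losses. Two examples are necessary in the cases of Table 1 where we attain 2. No fixed number works for exponential and Laplacian kernels, although the earlier bound treats them like the Gaussian kernel.
- We quantify the cost of keeping the examples bounded. For Gaussian kernels the LTD becomes infinite. For polynomial kernels and the square loss, $p$ examples suffice in every dimension, and $p$ is optimal when $d\ge p$.

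*Table 1.* Teaching set sizes for the square loss. The second column lists the exact TD or the excess-risk ε-TD from Qian et al. (2022). The last two columns list the LTD of the best convex regularizer, with accuracy in the RKHS norm. The symbol ∞ means that no fixed size serves all targets and accuracies.

| Kernel | RKHS-norm regularizer | Best regularizer | Best regularizer, bounded examples |
|---|---|---|---|
| Linear | 1 | 1 | 1 |
| Polynomial ($d,p\ge2$) | $\mathcal G^*(d,p)$ | **2** | **p** if $d\ge p$ |
| Gaussian | $O(1/\epsilon^2)$ | **2** | **∞** |
| Exponential, Laplacian | $O(1/\epsilon^2)$ | **∞** | **∞** |

Section 2 fixes the model, Section 3 develops the general tools, and Section 4 applies them to each kernel. Section 5 discusses limitations. The proofs are in the appendices.

## 2. Preliminaries

**Basic Definitions.** Let $k$ be a continuous kernel on $\mathbb R^d$ and let $H$ be its RKHS, which is separable. Write $k_x=k(x,\cdot)$, so that $\theta(x)=\langle k_x,\theta\rangle$. Euclidean products and norms are written $x\cdot v$ and $|x|$. As in Qian et al. (2022), let
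$$H_m=\Big\{\sum_{i=1}^m\alpha_ik_{x_i}:\ \alpha_i\in\mathbb R,\ x_i\in\mathbb R^d\Big\}.$$
Its closure in $H$ is $\overline{H_m}$.

**Regularized Empirical Risk Minimization.** A *regularizer* is a continuous convex function $R:H\to\mathbb R$. A *loss* is a continuous function $\ell:\mathbb R^2\to\mathbb R$ that is convex in its first argument. Given a finite multiset $D\subset\mathbb R^d\times\mathbb R$, the learner returns
$$\mathcal A_R(D)=\arg\min_{\theta\in H}\ \sum_{(x,y)\in D}\ell(\theta(x),y)+R(\theta).$$
The set $D$ *teaches $\theta$ exactly* if $\mathcal A_R(D)=\{\theta\}$. As in the earlier work, the teacher chooses inputs and labels freely. Our upper bounds use the square loss $\ell(z,y)=(z-y)^2$. Our lower bounds hold for every loss, including the hinge loss.

**Limiting Teaching Dimension.** We say that $D$ *ε-teaches* $\theta^*$ if $\mathcal A_R(D)$ is nonempty and each of its elements $\hat\theta$ satisfies $\|\hat\theta-\theta^*\|_H\le\epsilon$.

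Let $\mathrm{LTD}(R)$ be the least $m$ such that, for every $\theta^*\in H$ and every $\epsilon>0$, some $D$ with $|D|\le m$ ε-teaches $\theta^*$. It is ∞ if no such $m$ exists. The bounded version $\mathrm{LTD}_b(R)$ also requires the inputs and labels to lie in a bounded set, which may depend on $\theta^*$ but not on ε. Thus $\mathrm{LTD}(R)\le\mathrm{LTD}_b(R)$. For the square loss, $\mathrm{LTD}^*$ and $\mathrm{LTD}_b^*$ denote the minima over all regularizers.

**Excess Risk.** The ε-TD of Qian et al. (2022) asks for a unique minimizer $\hat\theta$ with $|F(\hat\theta)-F(\theta^*)|\le\epsilon$, where $F(\theta)=\mathbb E\,\ell(\theta(x),y)+R(\theta)$. For the square loss, $F$ is continuous on $H$ whenever $\mathbb E[k(x,x)+y^2]<\infty$. Our constructions teach a dense subset of $H$ exactly, so they also bound this ε-TD for all such distributions, all targets and all ε.

**Differentiability.** Let $\mathcal F$ be the set of points where $R$ is Fréchet differentiable. We use two standard facts about continuous convex functions on a separable Hilbert space (Phelps, 1993, Chapter 2).

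- **(F1)** $\mathcal F$ is dense in $H$.
- **(F2)** If $\theta\in\mathcal F$, $\theta_n\to\theta$ and $g_n\in\partial R(\theta_n)$, then $g_n\to\nabla R(\theta)$ in norm.

## 3. ENGEL: A Framework for Arbitrary Convex Regularizers

The framework has two parts, **en**velope norms and **g**radi**e**nt **l**ocalization (ENGEL). The first gives the upper bounds and the second gives the lower bounds.

### 3.1. Envelope Norms

Let $\|\cdot\|_*$ be a continuous norm on $H$. We say that $g\in H$ *exposes* $u$ if $\|u\|_*=\langle g,u\rangle=1$ and $\langle g,\theta\rangle<1$ for every other $\theta$ with $\|\theta\|_*\le1$. An exposing element of $H_m$ yields teaching sets of size $m$, as proved in Appendix A.1.

**Lemma 1** (Teaching an Exposed Hypothesis)**.** *Suppose that $g=\sum_{i=1}^m\beta_ik_{x_i}$ exposes $u$. Take the square loss and $R=\lambda\|\cdot\|_*^2$ with $\lambda>0$. For every $t\in\mathbb R$, the examples*
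$$\big(x_i,\ t\,u(x_i)+\lambda t\beta_i\big),\qquad i=1,\dots,m,$$
*teach $tu$ exactly.*

We therefore need a norm with a dense set of directions exposed by short kernel expansions. We build it from the following ingredient.

Let $W$ be a nonempty open subset of a Euclidean space. A *probe family* is a bounded linear map $\theta\mapsto f_\theta$ from $H$ to the bounded continuous functions on $W$ with three properties.

- **(P1)** If $f_\theta$ vanishes on a nonempty open set, then $\theta=0$.
- **(P2)** No $f_\theta$ has a local maximum of positive value.
- **(P3)** For every finite $U\subset H$, there is a dense set of $\theta\in H$ such that, for all $u\in U$ and $c\in\mathbb R$, no zero of $f_{\theta-cu}$ is a local extremum.

**Lemma 2** (Envelope Norm)**.** *Take a probe family and a compact set $B_0\subset W$ with nonempty interior. There are a norm $\|\cdot\|_*$ on $H$, vectors $u_1,u_2,\ldots\in H$, and closed balls $B_1,B_2,\ldots\subset W$ of positive radius such that:*

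1. *$\max_{B_0}|f_\theta|\le\|\theta\|_*\le\sup_W|f_\theta|$ for all $\theta$, so the norm is continuous;*
2. *$\|u_n\|_*=1$, and the union of the lines $\mathbb Ru_n$ is dense in $H$;*
3. *on $B_n$, we have $f_{u_n}>1$ and $|f_\theta|\le\|\theta\|_*\,f_{u_n}$ for all $\theta$.*

The proof is in Appendix A.2. It scales the $u_n$ one at a time so that each $f_{u_n}$ forms the upper envelope of the whole sequence on its own ball.

To reach two examples, we let the probes be directional derivatives. A difference of two function values is an integral of derivatives along any path between the two inputs. Hence one difference can force equality in item 3 on a whole open set, and this determines an analytic function.

Write $\|\theta\|_{C^1(r)}=\max_{|x|\le r}(\theta(x)^2+|\nabla\theta(x)|^2)^{1/2}$.

**Theorem 1** (Two Examples Suffice)**.** *Suppose that $H$ consists of real-analytic functions. Suppose also that, for some nowhere vanishing function $\gamma$, it contains $\gamma P$ for every polynomial $P$ of degree at most 2. Then, for every $\eta>0$, there are a continuous norm on $H$ satisfying*
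$$\|\theta\|_{C^1(1)}\le\|\theta\|_*\le(1+\eta)\|\theta\|_{C^1(1+\eta)}$$
*and a dense set $T\subset H$ with the following property. For the square loss and $R=\lambda\|\cdot\|_*^2$ with any $\lambda>0$, every element of $T$ is taught exactly by two examples. In particular, $\mathrm{LTD}(R)\le2$.*

The proof is in Appendix A.3.

**Remark.** The norm does not depend on the target, the accuracy, the data distribution or λ. Both teaching inputs lie in the ball of radius $1+\eta$.

### 3.2. Gradient Localization

For the lower bounds, we first show that small teaching sets constrain every gradient of the regularizer.

**Lemma 3** (Gradients Have Short Expansions)**.** *If $\mathrm{LTD}(R)\le m$, then $\nabla R(\theta)\in\overline{H_m}$ for all $\theta\in\mathcal F$. If $\mathrm{LTD}_b(R)\le m$, then $\nabla R(\theta)\in H_m$ for all $\theta\in\mathcal F$.*

We then look for a direction that neither the examples nor these gradients penalize. This extends the degree-of-freedom argument of Liu et al. (2016) beyond quadratic regularizers.

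**Lemma 4** (Free Direction)**.** *Let $O\subset H$ be nonempty and open. Suppose that, for every set $X$ of at most $m$ inputs, some nonzero $\nu\in H$ vanishes on $X$ and satisfies $\langle\nabla R(\theta),\nu\rangle\le0$ for all $\theta\in O\cap\mathcal F$. Then $\mathrm{LTD}(R)>m$.*

The two lemmas are proved in Appendices B.1 and B.2. When $H$ contains bump functions, they supply the free direction.

**Theorem 2** (Lower Bound from Bump Functions)**.** *If $C_c^\infty(\mathbb R^d)\subset H$, then $\mathrm{LTD}(R)=\infty$ for every regularizer and every loss.*

A space of analytic functions has no bump functions, so there we use weighted squares.

**Theorem 3** (Lower Bound from Squares)**.** *Let $E$ be a finite-dimensional space of polynomials with $\dim E>m$. Let $Q$ be a set of nonzero real-analytic functions with $qh^2\in H$ for all $q\in Q$ and $h\in E$. Suppose that, for every $g\in H_m$, there are an expansion $g=\sum_{i=1}^r\alpha_ik_{x_i}$ with $r\ge0$ and a function $q\in Q$ with $\alpha_iq(x_i)>0$ for all $i$.*

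*Then $\mathrm{LTD}_b(R)>m$ for every regularizer and every loss. If $H_m$ is closed, then also $\mathrm{LTD}(R)>m$.*

The two theorems are proved in Appendices B.3 and B.4.

## 4. Theoretical Case Study

We now apply the framework to the five kernels of Qian et al. (2022). The corollaries are proved in Appendix C.

### 4.1. Linear Kernel

For $k(x,x')=x\cdot x'$, one example teaches ridge regression exactly (Liu et al., 2016). The empty set cannot teach every target, so $\mathrm{LTD}^*=\mathrm{LTD}^*_b=1$. Here the RKHS norm is already optimal.

### 4.2. Polynomial Kernel

Let $k(x,x')=(x\cdot x')^p$ with $d,p\ge2$. Then $H$ is the space of forms of degree $p$, which has dimension $N=\binom{d+p-1}{p}$.

**Corollary 1** (LTD under Polynomial Kernel)**.** *For all $d,p\ge2$, we have $\mathrm{LTD}^*=2$.*

For bounded examples, we replace the derivative probes by evaluations at complex points. The real part of one such evaluation is a combination of $p$ real evaluations with bounded coefficients.

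**Corollary 2** (Bounded LTD under Polynomial Kernel)**.** *Let $p\ge2$.*

1. *If $d\ge p$, then $\mathrm{LTD}_b^*=p$.*
2. *If $d\ge3$, then $p-\sqrt{8p}<\mathrm{LTD}^*_b\le p$.*
3. *If $d=2$, then $\mathrm{LTD}^*_b=\lceil(p+2)/3\rceil$.*

**Remark 1.** Under a strictly increasing function of the RKHS norm, the representer theorem places every hypothesis learned from $m$ examples in $H_m$. This set is semialgebraic of dimension at most $md$, so it is dense only if $m\ge N/d$. For fixed $p$, changing the norm thus lowers the LTD from $\Omega(d^{p-1})$ to a constant, even with bounded examples.

**Remark 2.** For this kernel and the square loss, the lower bounds also hold for the excess risk, in the worst case over distributions. Fix $\theta^*$ and $g\in\partial R(\theta^*)$. Let $x$ be standard Gaussian, so that $\Sigma=\mathbb E[k_x\otimes k_x]$ is positive definite, and set $y=\theta^*(x)+\frac12(\Sigma^{-1}g)(x)$. With $\Delta=\theta-\theta^*$,
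$$F(\theta)-F(\theta^*)=\langle\Delta,\Sigma\Delta\rangle+R(\theta)-R(\theta^*)-\langle g,\Delta\rangle\ge\langle\Delta,\Sigma\Delta\rangle.$$
Vanishing excess risk therefore forces convergence in $H$.

### 4.3. Gaussian Kernel

Let $k(x,x')=\exp(-|x-x'|^2/2\sigma^2)$.

**Corollary 3** (LTD under Gaussian Kernel)**.** *For all $d\ge1$ and $\sigma>0$, we have $\mathrm{LTD}^*=2$ and $\mathrm{LTD}^*_b=\infty$.*

**Remark.** The inputs in Theorem 1 are bounded, so for some targets its labels must be unbounded as ε → 0. By Corollary 3, no regularizer can keep both the number and the magnitude of the examples bounded. The gap between 2 and ∞ arises because $\overline{H_2}$ contains derivative functionals that $H_2$ lacks. The same effect makes low-rank tensor approximation ill-posed (de Silva & Lim, 2008).

### 4.4. Exponential and Laplacian Kernels

Both kernels have the form $k(x,x')=\exp(-|x-x'|/s)$ with $s>0$.

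**Corollary 4** (LTD under Exponential and Laplacian Kernels)**.** *For all $d\ge1$ and $s>0$, every regularizer and every loss give $\mathrm{LTD}(R)=\infty$.*

## 5. Discussion and Conclusion

For the square loss, we have determined the best limiting teaching dimension that a continuous convex regularizer can achieve for five standard kernels. It is 1 for the linear kernel, 2 for the Gaussian kernel and for polynomial kernels with $d,p\ge2$, and infinite for the exponential and Laplacian kernels.

The results have the following limitations.

- The envelope norms come from an infinite induction. We claim neither efficient evaluation nor tolerance to noise in the examples.
- On the Gaussian RKHS, the envelope norm is strictly weaker than the RKHS norm, and we prove that a minimizer exists only for our teaching sets. Restricting the learner to a closed RKHS ball gives existence for all training sets, by weak compactness, and preserves the teaching sets of the hypotheses in that ball.
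- In infinite dimensions, the lower bounds concern distance in $H$. We do not prove them for the excess risk.

The exact value of $\mathrm{LTD}^*_b$ for $3\le d<p$ remains open, as do matching constructions for the hinge loss.

## References

Chen, Y., Huang, W., and Weng, T.-W. Provable and efficient dataset distillation for kernel ridge regression. In *NeurIPS*, 2024.

de Silva, V. and Lim, L.-H. Tensor rank and the ill-posedness of the best low-rank approximation problem. *SIAM Journal on Matrix Analysis and Applications*, 30(3), 2008.

Gao, Z., Ries, C., Simon, H. U., and Zilles, S. Preference-based teaching. *Journal of Machine Learning Research*, 18, 2017.

Goldman, S. A. and Kearns, M. J. On the complexity of teaching. *Journal of Computer and System Sciences*, 50(1), 1995.

Kumar, A., Zhang, H., Singla, A., and Chen, Y. The teaching dimension of kernel perceptron. In *AISTATS*, 2021.

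Liu, J., Zhu, X., and Ohannessian, H. The teaching dimension of linear learners. In *ICML*, 2016.

Maalouf, A., Tukan, M., Loo, N., Hasani, R., Lechner, M., and Rus, D. On the size and approximation error of distilled sets. arXiv:2305.14113, 2023.

Maiorov, V. and Pinkus, A. Lower bounds for approximation by MLP neural networks. *Neurocomputing*, 25, 1999.

Phelps, R. R. *Convex Functions, Monotone Operators and Differentiability*. Springer, 2nd edition, 1993.

Qian, H., Liu, X.-H., Su, C.-X., Zhou, A., and Yu, Y. The teaching dimension of regularized kernel learners. In *ICML*, 2022.

Reznick, B. On the length of binary forms. In *Quadratic and Higher Degree Forms*, pp. 207–232. Springer, 2013.

Steinwart, I. and Christmann, A. *Support Vector Machines*. Springer, 2008.

Wendland, H. *Scattered Data Approximation*. Cambridge University Press, 2005.

Yarotsky, D. Elementary superexpressive activations. In *ICML*, 2021.

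## A. Proofs in Section 3.1

### A.1. Proof of Lemma 1

Let $J$ be the learner's objective on the stated examples. Expanding the squares and using $\langle g,u\rangle=\|u\|_*=1$ gives
$$J(\theta)-J(tu)=\sum_i\big(\theta(x_i)-tu(x_i)\big)^2+\lambda\big(\|\theta\|_*-|t|\big)^2+2\lambda\big(|t|\,\|\theta\|_*-t\langle g,\theta\rangle\big).$$
Since $|\langle g,\theta\rangle|\le\|\theta\|_*$, all three terms are nonnegative. If they all vanish, then $\|\theta\|_*=|t|$, which settles the case $t=0$. For $t\ne0$, we also get $\langle g,\theta/t\rangle=1$. Then $\theta/t=u$, because $g$ exposes $u$. □

### A.2. Proof of Lemma 2

Let $O_1,O_2,\ldots$ be a base of nonempty open sets of $H$. Write $f_0\equiv1$, and $f_n=f_{u_n}$ for $n\ge1$. We construct $u_n$ and $B_n$ inductively so that $\mathbb Ru_n$ meets $O_n$ and
$$|f_i|<f_j\ \text{ on }B_j\qquad\text{for all distinct }i,j\ge0.\tag{1}$$
Taking $i=0$ shows that $f_j>1$ on $B_j$ for $j\ge1$.

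Suppose that (1) holds for all indices below $n$. Choose a nonzero $\theta\in O_n$ that satisfies (P3) for $U=\{u_1,\dots,u_{n-1}\}$, and let
$$s=\max_{0\le j<n}\ \max_{B_j}\ |f_\theta|/f_j.$$
By (P1), $s>0$. Let the maximum be attained at $w^*\in B_j$. Put $u=\pm\theta/s$, with the sign chosen so that $f_u(w^*)=f_j(w^*)$. Then $|f_u|\le f_i$ on $B_i$ for all $i<n$.

The function $f_u-f_j$ vanishes at $w^*$ but has no local maximum there. For $j=0$ this follows from (P2). For $j\ge1$ it follows from (P3), since $f_u-f_j$ is a nonzero multiple of $f_{\theta\mp su_j}$.

By (1), the inequalities $|f_i|<f_j$, for $i<n$ and $i\ne j$, hold in a neighborhood of $w^*$ in $W$, and $f_j$ is positive there. This neighborhood therefore contains a point $w'$ with
$$f_u(w')>f_j(w')=\max_{i<n}|f_i(w')|.$$

Choose $\rho\in(0,1)$ with $\rho f_u(w')>\max_{i<n}|f_i(w')|$, and set $u_n=\rho u$. Let $B_n\subset W$ be a closed ball around $w'$ on which $f_n>\max_{i<n}|f_i|$. On each earlier $B_i$ we have $|f_n|\le\rho f_i<f_i$. Thus (1) holds up to index $n$, and $\theta\in\mathbb Ru_n\cap O_n$.

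Now define
$$\|\theta\|_*=\sup_{j\ge0}\ \max_{B_j}\ |f_\theta|/f_j.$$
This is a supremum of seminorms. Item 1 holds because $f_0\equiv1$ and $f_j\ge1$ on $B_j$. Together with (P1), it shows that $\|\cdot\|_*$ is a continuous norm. By (1), $\|u_n\|_*=1$. The lines $\mathbb Ru_n$ meet every set in the base, which gives item 2. Item 3 follows from (1) and the definition of the norm. □

### A.3. Proof of Theorem 1

Let $W$ consist of the triples $(x,v,b)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$ with $|x|<1+\eta$ and $|(v,b)|<1+\eta$. Let $B_0$ be the subset with $|x|\le1$ and $|(v,b)|\le1$. Define
$$f_\theta(x,v,b)=v\cdot\nabla\theta(x)+b\,\theta(x).$$
Then $\max_{B_0}|f_\theta|=\|\theta\|_{C^1(1)}$ and $\sup_W|f_\theta|=(1+\eta)\|\theta\|_{C^1(1+\eta)}$.

Convergence in $H$ implies pointwise convergence, so the restriction map from $H$ to $C^1$ of a closed ball has a closed graph. Hence $\theta\mapsto f_\theta$ is bounded.

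**Step 1: this is a probe family.** If $f_\theta$ vanishes on a nonempty open set, differentiation in $b$ shows that $\theta$ does too. Analyticity then gives (P1). Multiplying $(v,b)$ by a factor slightly above 1 increases any positive value of $f_\theta$, which gives (P2).

For (P3), suppose that $f_\nu$ has a local extremum at $(x,v,b)$. Its derivatives in $b$ and $v$ vanish, so $\nu(x)=0$ and $\nabla\nu(x)=0$. Its Hessian is semidefinite, and the diagonal entries for the coordinates of $v$ are zero. The corresponding rows must vanish, so $\partial_i\partial_j\nu(x)=\partial_{v_i}\partial_{x_j}f_\nu=0$. Thus all derivatives of $\nu$ of order at most 2 vanish at $x$.

Fix $\theta_0,u\in H$, and consider $\theta=\theta_0+\gamma P$ with $\deg P\le2$. Suppose that all derivatives of $\theta-cu$ of order at most 2 vanish at $x$. Then $P$ equals the second-order Taylor polynomial of $(cu-\theta_0)/\gamma$ at $x$.

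These Taylor polynomials form the image of a smooth map of $(x,c)\in\mathbb R^{d+1}$ into a space of dimension $\binom{d+2}{2}>d+1$. The image has measure zero, and so does its union over $u$ in a finite set $U$. Choosing an arbitrarily small $P$ outside this union proves (P3).

Let $\|\cdot\|_*$, $u_n$ and $B_n$ be given by Lemma 2. Item 1 gives the stated bounds on the norm.

**Step 2: a supporting functional with two inputs.** Fix $n$ and an interior point $(x,v,b)$ of $B_n$ with $v\ne0$. Put $a=bv/|v|^2$, so that $a\cdot v=b$. Choose $\tau>0$ such that
$$(z,v',a\cdot v')\in\operatorname{int}B_n\qquad\text{whenever }|z-x|<\tau\text{ and }|v'-v|<\tau.$$
Choose $\delta>0$ with $\delta|v|<\tau$, and put $x'=x+\delta v$. Define
$$L(\theta)=e^{b\delta}\theta(x')-\theta(x)=\int_0^\delta e^{bs}f_\theta(x+sv,v,b)\,ds.$$
By item 3 of Lemma 2, $L(u_n)>0$. If $\|\theta\|_*\le1$, then $\nu=u_n-\theta$ satisfies $f_\nu\ge0$ on $B_n$, and so $L(\theta)\le L(u_n)$.

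**Step 3: equality forces $\theta=u_n$.** Suppose in addition that $L(\nu)=0$. Let $\varphi(z)=e^{a\cdot(z-x)}\nu(z)$, so that $\varphi(x')=\varphi(x)$. For $|z-x|<\tau$ and $|v'-v|<\tau$,
$$v'\cdot\nabla\varphi(z)=e^{a\cdot(z-x)}f_\nu(z,v',a\cdot v')\ge0.\tag{2}$$

For a small vector $\xi$, let $z_\xi=x+\frac\delta2(v+\xi)$. Then $x'=z_\xi+\frac\delta2(v-\xi)$. Applying (2) along the segments from $x$ to $z_\xi$ and from $z_\xi$ to $x'$ gives
$$\varphi(x)\le\varphi(z_\xi)\le\varphi(x')=\varphi(x).$$
Hence $\varphi$ is constant near the midpoint $z_0$.

By (2), $f_\nu(z_0,v,b)=0$. This is an interior minimum of $f_\nu$ on $B_n$, so the derivative in $b$, which equals $\nu(z_0)$, is zero. The constant value of $\varphi$ is therefore zero. Thus $\nu$ vanishes near $z_0$, and $\nu=0$ by analyticity.

We have shown that $(e^{b\delta}k_{x'}-k_x)/L(u_n)$ exposes $u_n$. By Lemma 1, two examples teach each element of the dense set $T=\bigcup_n\mathbb Ru_n$ exactly. □

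## B. Proofs in Section 3.2

### B.1. Proof of Lemma 3

Let $\theta\in\mathcal F$. Take sets $D_n$ of size at most $m$ that $(1/n)$-teach $\theta$, and pick $\theta_n\in\mathcal A_R(D_n)$. The sum rule for continuous convex functions gives
$$g_n=\sum_i\alpha_{ni}k_{x_{ni}}\in\partial R(\theta_n),\qquad-\alpha_{ni}\in\partial_1\ell\big(\theta_n(x_{ni}),y_{ni}\big),$$
where $(x_{ni},y_{ni})$ are the examples of $D_n$. By (F2), $g_n\to\nabla R(\theta)$. This proves the first claim.

In the bounded case, the inputs, the labels and the values $\theta_n(x_{ni})$ are bounded. Every element of $\partial_1\ell(z,y)$ lies between $\ell(z,y)-\ell(z-1,y)$ and $\ell(z+1,y)-\ell(z,y)$, so the $\alpha_{ni}$ are bounded as well. Along a subsequence, $|D_n|$ is constant and all inputs and coefficients converge. Since $x\mapsto k_x$ is continuous, the limit of $g_n$ lies in $H_m$. □

### B.2. Proof of Lemma 4

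Choose $\theta^*$ and $\epsilon>0$ so that $O$ contains the closed ball of radius $4\epsilon$ around $\theta^*$. Suppose that some $D$ with $|D|\le m$ ε-teaches $\theta^*$, and let $\hat\theta\in\mathcal A_R(D)$. Take the direction $\nu$ for the inputs of $D$, scaled so that $\|\nu\|_H=3\epsilon$.

For $\theta\in O\cap\mathcal F$, convexity gives
$$R(\theta-\nu)\ge R(\theta)-\langle\nabla R(\theta),\nu\rangle\ge R(\theta).$$
By (F1) and continuity, $R(\theta-\nu)\ge R(\theta)$ for every $\theta\in O$. Taking $\theta=\hat\theta+\nu$ gives $R(\hat\theta+\nu)\le R(\hat\theta)$.

Adding $\nu$ does not change the loss on $D$, so $\hat\theta+\nu\in\mathcal A_R(D)$. Its distance from $\theta^*$ is at least $2\epsilon$, a contradiction. □

### B.3. Proof of Theorem 2

For $g\in H$, let $S(g)$ be the set of points $x$ such that every neighborhood of $x$ contains the support of some $\psi\in C_c^\infty$ with $\langle g,\psi\rangle\ne0$. A partition of unity shows that $\langle g,\psi\rangle=0$ whenever the support of $\psi\in C_c^\infty$ misses $S(g)$.

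If an open set $V$ meets $S(g)$, then it meets $S(g')$ for all $g'$ near $g$. Indeed, some $\psi$ supported in $V$ has $\langle g,\psi\rangle\ne0$, and this persists for $g'$. Every $g\in H_m$ has $|S(g)|\le m$. Applying the previous observation to $m+1$ disjoint balls extends this bound to $\overline{H_m}$.

Suppose that $\mathrm{LTD}(R)\le m<\infty$. By Lemma 3, the size of $S(\nabla R(\theta))$ attains a maximum $r\le m$ over $\mathcal F$, say at $\theta_0$. Surround the $r$ points of $S(\nabla R(\theta_0))$ by disjoint open balls $V_1,\dots,V_r$.

By (F2), there is an open neighborhood $O$ of $\theta_0$ such that $S(\nabla R(\theta))$ meets every $V_i$ for all $\theta\in O\cap\mathcal F$. Since $r$ is maximal, $S(\nabla R(\theta))\subset\bigcup_iV_i$ for these $\theta$.

Given a finite set $X$, choose a nonzero $\nu\in C_c^\infty$ whose support misses $X$ and all the $V_i$. Then $\langle\nabla R(\theta),\nu\rangle=0$ on $O\cap\mathcal F$. Lemma 4 gives $\mathrm{LTD}(R)>m$, a contradiction. □

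### B.4. Proof of Theorem 3

If either conclusion fails, then $\mathrm{LTD}(R)\le m$, and Lemma 3 gives $\nabla R(\theta)\in H_m$ for all $\theta\in\mathcal F$. For $\theta\in\mathcal F$ and $q\in Q$, define a quadratic form on $E$ by
$$\Gamma_{\theta,q}(h)=\langle\nabla R(\theta),qh^2\rangle.$$
Let $r^*$ be the largest rank of these forms, attained at $(\theta_0,q_0)$.

Take the expansion $\nabla R(\theta_0)=\sum_i\alpha_ik_{x_i}$ and the function $q$ given by the hypothesis. The form
$$\Gamma_{\theta_0,q}(h)=\sum_i\alpha_iq(x_i)h(x_i)^2$$
is positive semidefinite. Its kernel consists of the $h\in E$ that vanish at every $x_i$, and these $h$ also lie in the kernel of $\Gamma_{\theta_0,q_0}$. Hence $\Gamma_{\theta_0,q}$ has rank $r^*$, and therefore has $r^*$ positive eigenvalues.

By (F2), there is an open neighborhood $O$ of $\theta_0$ such that $\Gamma_{\theta,q}$ has at least $r^*$ positive eigenvalues for all $\theta\in O\cap\mathcal F$. Its rank is at most $r^*$, so it is positive semidefinite.

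Let $X$ be a set of at most $m$ inputs. Since $\dim E>m$, some nonzero $h\in E$ vanishes on $X$. The function $\nu=-qh^2$ is nonzero by analyticity, and it vanishes on $X$. Moreover,
$$\langle\nabla R(\theta),\nu\rangle=-\Gamma_{\theta,q}(h)\le0\qquad\text{for all }\theta\in O\cap\mathcal F.$$
Lemma 4 gives $\mathrm{LTD}(R)>m$, a contradiction. □

## C. Proofs in Section 4

### C.1. Proof of Corollary 1

We first record when Theorem 3 applies to the polynomial kernel.

**Lemma 5.** *Let $m,\kappa\ge1$ be integers with $\binom{d+\kappa-1}{\kappa}>m$ and $p\ge m-1+2\kappa$. Then the hypotheses of Theorem 3 hold for $m$.*

*Proof.* Let $E$ be the space of forms of degree $\kappa$. Let $Q$ be the set of nonzero forms of degree $e=p-2\kappa\ge m-1$.

Since $k_{cx}=c^pk_x$, every $g\in H_m$ has an expansion with $r\le m$ nonzero coefficients $\alpha_i$ and nonzero, pairwise nonparallel inputs $x_i$. If $r=0$, any $q\in Q$ works. Otherwise, for $i\ne j$, choose a linear form $l_{ij}$ with $l_{ij}(x_i)=1$ and $l_{ij}(x_j)=0$. Then
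$$q(x)=\sum_{i=1}^r\alpha_i\,(x_i\cdot x)^{e-r+1}\prod_{j\ne i}l_{ij}(x)$$
satisfies $\alpha_iq(x_i)>0$ for every $i$. □

*Proof of Corollary 1.* Restriction to the hyperplane where the last coordinate equals 1 identifies $H$ with the polynomials of degree at most $p$ in $d-1\ge1$ variables. Theorem 1 applies to this space with $\gamma=1$. Using inputs on that hyperplane gives $\mathrm{LTD}^*\le2$.

The set $H_1=\{\alpha k_x:\alpha\in\mathbb R,\ |x|=1\}$ is closed, because $\|\alpha k_x\|_H=|\alpha|$ and the sphere is compact. Lemma 5 with $m=\kappa=1$ and Theorem 3 give $\mathrm{LTD}^*>1$. □

### C.2. Proof of Corollary 2

**Lower bounds.** We combine Lemma 5 with Theorem 3.

- If $d\ge p$, take $m=p-1$ and $\kappa=1$. This gives $\mathrm{LTD}_b(R)\ge p$.
- If $d\ge3$, suppose that $m=\mathrm{LTD}_b(R)\le p$, and note that $m\ge2$ by Corollary 1. Take $\kappa=\lfloor\sqrt{2m}\rfloor$. Then $\binom{d+\kappa-1}{\kappa}\ge(\kappa+1)(\kappa+2)/2>m$. The other condition of Lemma 5 must fail, so $p<m-1+2\kappa<m+\sqrt{8p}$.
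- If $d=2$, take $\kappa=m$. This excludes every $m$ with $3m-1\le p$, so $\mathrm{LTD}_b(R)\ge\lceil(p+2)/3\rceil$.

**A criterion for the upper bounds.** Suppose that $f_\theta(w)=\sum_{i=1}^m\alpha_i(w)\theta(x_i(w))$, where the $\alpha_i$ and $x_i$ are continuous and bounded on $W$. Assume (P2) and the following condition:

(P\*) If $\nu\ne0$, then no zero of $f_\nu$ is a local extremum.

We claim that $\mathrm{LTD}^*_b\le m$. Condition (P\*) implies (P1). It also implies (P3), since $\dim H\ge2$ and we may take any $\theta$ outside the lines $\mathbb Ru$ for $u\in U$. Apply Lemma 2, and let $w_n$ be the center of $B_n$.

If $\|\theta\|_*\le1$, then $f_{u_n-\theta}\ge0$ on $B_n$. By (P\*), this function vanishes at $w_n$ only when $\theta=u_n$. Hence the functional $\theta\mapsto f_\theta(w_n)/f_{u_n}(w_n)$ exposes $u_n$. Its inputs and coefficients are bounded uniformly in $n$, because $f_{u_n}(w_n)>1$.

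Every target $\theta^*$ is a limit of hypotheses $tu_n$. Along such a sequence, $\|tu_n\|_H$ and $|t|=\|tu_n\|_*$ are bounded. The labels in Lemma 1 are then bounded too, which proves the claim.

**The upper bound $p$.** Let $W$ be the open unit ball of $\mathbb C^d$, and let $f_\theta(z)=\operatorname{Re}\theta(z)$. A nonzero form of degree $p$ is a nonconstant holomorphic function, hence an open map. Its real part therefore has no local extremum, so (P2) and (P\*) hold.

For $z=a+\mathrm ib$ with $a,b\in\mathbb R^d$, put $x_j=a\cos(\pi j/p)+b\sin(\pi j/p)$. We use the classical identity
$$\operatorname{Re}\theta(z)=\frac{2^{p-1}}p\sum_{j=0}^{p-1}(-1)^j\theta(x_j);\tag{3}$$
see Reznick (2013) for real decompositions of binary forms.

To verify (3), note that $a\cos s+b\sin s=(\bar ze^{\mathrm is}+ze^{-\mathrm is})/2$. Therefore
$$\theta(a\cos s+b\sin s)=\sum_{l=0}^pc_le^{\mathrm i(p-2l)s},\qquad c_0=2^{-p}\theta(\bar z),\quad c_p=2^{-p}\theta(z).$$
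The alternating sum in (3) equals
$$\sum_{l=0}^pc_l\sum_{j=0}^{p-1}e^{-2\pi\mathrm ilj/p}=p(c_0+c_p)=p\,2^{1-p}\operatorname{Re}\theta(z).$$
The criterion now gives $\mathrm{LTD}^*_b\le p$ for every $d\ge2$.

**The upper bound for $d=2$.** Let $m=\lceil(p+2)/3\rceil$. Let $W$ consist of the $(\alpha,s)\in\mathbb R^m\times\mathbb R^m$ with $0<(-1)^i\alpha_i<1$ and $i<s_i<i+1$ for all $i$. Set $f_\theta(\alpha,s)=\sum_i\alpha_i\theta(s_i,1)$. Scaling $\alpha$ gives (P2).

Suppose that $\nu\ne0$ and that $f_\nu$ has a local minimum of value zero at $(\alpha,s)$. Write $P(t)=\nu(t,1)$, a nonzero polynomial of degree at most $p$. Varying $\alpha_i$ gives $P(s_i)=0$. Varying $s_i$ then gives $(-1)^iP\ge0$ near $s_i$.

Each $s_i$ is thus a root of multiplicity at least 2, and $P$ changes sign strictly between $s_i$ and $s_{i+1}$. This gives at least $3m-1>p$ roots, counted with multiplicity, which is impossible. Replacing $\nu$ by $-\nu$ handles local maxima. Hence (P\*) holds, and $\mathrm{LTD}^*_b\le m$. □

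### C.3. Proof of Corollary 3

The Gaussian RKHS consists of real-analytic functions. It contains $\gamma P$ for every polynomial $P$, where $\gamma(x)=e^{-|x|^2/2\sigma^2}$ (Steinwart & Christmann, 2008, Section 4.4). Theorem 1 gives $\mathrm{LTD}^*\le2$.

For any $m\ge1$, let $E$ be the space of polynomials of degree at most $m$. Let $Q$ consist of the functions $\gamma P$ with $P$ a nonzero polynomial. Every $g\in H_m$ has an expansion with distinct inputs and nonzero coefficients, and polynomial interpolation supplies $q\in Q$ with the required signs. Theorem 3 applies for every $m$, so $\mathrm{LTD}^*_b=\infty$.

It remains to check that $H_1$ is closed. Suppose that $\alpha_nk_{x_n}\to g\ne0$. Then $|\alpha_n|\to\|g\|_H$. The $x_n$ are bounded, since otherwise a subsequence of $\alpha_nk_{x_n}$ would tend to zero pointwise. Passing to a convergent subsequence of $(\alpha_n,x_n)$ shows that $g\in H_1$. Theorem 3 now gives $\mathrm{LTD}^*>1$. □

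### C.4. Proof of Corollary 4

The Fourier transform of $e^{-|x|/s}$ is a positive multiple of $(1+s^2|\omega|^2)^{-(d+1)/2}$. The RKHS is therefore the Sobolev space of order $(d+1)/2$ on $\mathbb R^d$ (Wendland, 2005, Corollary 10.13). This space contains $C_c^\infty(\mathbb R^d)$, so Theorem 2 applies. □
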